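\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}
\newtheorem{algorithm}{Algorithm}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{center}
\Large{\scshape A Fractional Consensual Aggregation for Regression:\\ Optimal Rates with Redundant Machines}
\end{center}
\begin{center}
Claude\\
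Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article, we determine how much consensual aggregation can gain from redundancy among its $M$ basic estimators. The known remainder term, $\ell^{-2/(M+2)}$ for $\ell$ observations, gets worse each time an estimator is added. We suppose that the regression function is a Lipschitz function of any number of unobserved features, and that every feature can be read, possibly with error, from each member of an unknown group of $G$ estimators. We prove that the optimal remainder is then $\ell^{-2/(M/G+2)}$, up to one logarithmic factor. It is attained by a weighted average whose weights are nonnegative, use only the predictions, and can be computed in polynomial time. The risk bound depends on $M$ only through $M/G$. In the same model, kernel-based weights pay for dimension $M$ and the relaxed COBRA weights for dimension $M-G+1$. More generally, for any pattern of features and estimators, the effective dimension is the fractional covering number of the pattern, and a validation step adapts to it. The main tool is a stable form of Shearer's inequality.
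\end{abstract}

\noindent\emph{Keywords:} Consensual aggregation, fractional cover, minimax rate, oracle inequality, regression.

\medskip

\noindent\emph{2020 Mathematics Subject Classification:} 62G08, 62C20, 94A17

\section{Introduction}

The theory of aggregation asks how well a list of $M$ estimators can be combined into one. For the selection of a single estimator, and for convex or linear combinations, the best possible remainder terms are known and grow at most linearly with $M$. See, for instance, \citet{Nem00}, \citet{Tsy03} and \citet{BTW07}.

Consensual aggregation is a nonlinear alternative. It goes back to \citet{Moj99} and was brought to regression by \citet{cobra} under the name COBRA. The basic estimators, or machines, serve only to decide which observations resemble the query point, and the responses of those observations are averaged. \citet{Has20}, the starting point of the present work, replaced the 0--1 weights of COBRA by a kernel applied to the vector of predictions. With $\ell$ observations and under a Lipschitz assumption, the best remainder we know of is of order $\ell^{-2/(M+2)}$. It was obtained by \citet{cobra} for unanimous agreement and by \citet{Has23} for kernels with light tails. According to this bound every additional machine is harmful, and nothing is guaranteed once $M$ exceeds $\log\ell$.

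Practice suggests a different picture. Machines trained on the same data carry largely the same information, and \citet{Has22} reports good results with long lists of highly correlated machines. To limit the influence of poor machines, COBRA is often run with a quorum in place of unanimity, while \citet{GS20} add up the agreements of the individual machines. We are not aware of a risk bound for either variant. Behind these devices lies a basic question. If each useful piece of information is held by $G$ of the $M$ machines, and the machines are otherwise arbitrary, what is the dimension of the aggregation problem?

We show that it is $M/G$. We construct consensual weights, called fractional weights, that attain the corresponding rate up to a logarithm, and we prove that no estimator of any kind has a better exponent. The weights do not need to know which machine holds which information. The gain does not come from a low intrinsic dimension of the vector of predictions, which may be spread over the whole of a cube in $\R^M$. We also analyze the existing methods. With $M=100$ and $G=50$, for example, their worst-case risks are at least of order $\ell^{-2/53}$, whereas ours is $O(\ell^{-1/2}\log\ell)$.

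Several ingredients come from other fields. Fractional covers bound the size of a set in terms of the sizes of its projections, by Shearer's inequality \citep{CGFS86}. \citet{FK98} and \citet{AGM13} showed that this bound is attained by product sets, and our first lower bound uses their construction. The criterion defining our weights is an information bottleneck \citep{TPB99}, close to the cluster ensemble criterion of \citet{SG02}. It is built on the entropy functional associated with Brascamp--Lieb inequalities \citep{CC09}. We study it by the envelope method of \citet{WW75} and by the classical passage from entropy inequalities to variance inequalities \citep{AG76}. Decompositions of a measure into weakly correlated pieces appear in \citet{Eld20}, and redundancy between two views was exploited in regression by \citet{KF07}. To our knowledge, what is new is Proposition~\ref{prop:matrix} and its statistical consequences. That proposition gives a single averaging operator that has the complexity predicted by Shearer's inequality and works for all approximately shared features at once.

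Section~\ref{sec:main} defines the method and states the upper and lower bounds. Section~\ref{sec:algo} gives a polynomial-time algorithm and a data-driven choice of the parameters. Section~\ref{sec:examples} contains examples and the comparison with earlier weights. We conclude in Section~\ref{sec:conclusion}, and the proofs are in Section~\ref{sec:proofs}.

\section{The fractional combining regression}
\label{sec:main}

\subsection{Notation}

Let $(X,Y)$ take values in $\R^d\times[0,1]$, and let $g^*(x)=\E[Y|X=x]$. An iid sample of size $n=k+\ell$ is split in two. The first $k$ observations are used to build machines $r_1,\dots,r_M:\R^d\to[0,1]$. We work conditionally on these observations, so the machines are fixed measurable functions. The other observations are $(X_1,Y_1),\dots,(X_\ell,Y_\ell)$, with $\ell\ge3$. We also use the following notation.
\begin{itemize}
\item $\mathbf r(x)=(r_1(x),\dots,r_M(x))$ is the vector of predictions.
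\item $\|\cdot\|$ is the Euclidean norm, $\|f\|_\mu^2=\E[f(X)^2]$, and $\V$ denotes a variance.
\item $\cR(g_n)=\E[|g_n(X)-g^*(X)|^2]$ is the risk of an estimator $g_n$.
\item For $w\in\R_+^M$ and $S\subset\{1,\dots,M\}$, $w(S)=\sum_{m\in S}w_m$ and $|w|=\sum_{m=1}^Mw_m$.
\item $H$ is the Shannon entropy and $\KL$ the Kullback--Leibler divergence. Logarithms are natural.
\end{itemize}

A \emph{consensual rule} is an estimator
\begin{equation}
\label{eq:combine}
g_n(x)=\sum_{i=1}^\ell W_{n,i}(x)Y_i
\end{equation}
whose weights are nonnegative, do not depend on $Y_1,\dots,Y_\ell$, and are normalized to sum to one, with the convention $0/0=0$. The kernel weights of \citet{Has20}, the quorum weights of \citet{cobra} and the additive weights of \citet{GS20} are respectively
\begin{align}
W_{n,i}(x)&\propto K\big((\mathbf r(X_i)-\mathbf r(x))/h\big),\label{eq:kernel}\\
W_{n,i}(x)&\propto \mathbf 1\big\{\#\{m:|r_m(X_i)-r_m(x)|<h\}\ge q\big\},\label{eq:quorum}\\
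W_{n,i}(x)&\propto \sum_{m=1}^MK\big((r_m(X_i)-r_m(x))/h\big).\label{eq:additive}
\end{align}

Our method has two parameters: an integer $N\ge1$ and a vector of \emph{votes} $w\in\R_+^M$. Cut $[0,1]$ into $N$ intervals of length $1/N$, and let $c_m(x)\in\{1,\dots,N\}$ be the index of the interval containing $r_m(x)$. Given a query point $x$, put $X_0=x$ and $I=\{0,1,\dots,\ell\}$. For a probability vector $\nu$ on $I$, let $\nu_m$ be its image under $i\mapsto c_m(X_i)$, and set
\[
\Psi(\nu)=H(\nu)-\sum_{m=1}^Mw_mH(\nu_m).
\]
Thus $\Psi(\nu)$ is large when $\nu$ is spread over many points on which the machines tend to agree. Among all finite mixtures of probability vectors $\nu^s$ with proportions $p_s>0$, we
\begin{equation}
\label{eq:program}
\text{maximize}\ \ \sum_sp_s\Psi(\nu^s)\quad\text{subject to}\quad\sum_sp_s\nu^s(i)=\frac1{\ell+1},\quad i\in I.
\end{equation}
The \emph{fractional rule} is \eqref{eq:combine} with the weights
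\begin{equation}
\label{eq:weights}
W_{n,i}(x)=\frac{\Gamma_{0i}}{\sum_{i'=1}^\ell\Gamma_{0i'}},\qquad\text{where}\quad\Gamma_{ii'}=(\ell+1)\sum_sp_s\nu^s(i)\nu^s(i').
\end{equation}
We choose the maximizer so that relabeling the $\ell+1$ points relabels $\Gamma$ in the same way. To do so, fix one maximizer for each of the finitely many arrays $(c_m(X_i))_{i,m}$ and average over relabelings. A mixture of maximizers is again a maximizer.

\subsection{Theoretical performance}

We begin with the deterministic statement on which all our upper bounds rest.

\begin{prop}
\label{prop:matrix}
Problem \eqref{eq:program} has a solution. For any solution, $\Gamma$ is symmetric, doubly stochastic and positive semidefinite, and
\begin{equation}
\label{eq:trace}
\tr\Gamma\le N^{|w|}.
\end{equation}
Moreover, for every $u\in\R^I$, every set $S$ with $w(S)>1$, and all functions $\theta_m:\{1,\dots,N\}\to\R$,
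\begin{equation}
\label{eq:energy}
u^\top(\Id-\Gamma)u\le\frac1{w(S)-1}\sum_{m\in S}w_m\sum_{i\in I}\big(u_i-\theta_m(c_m(X_i))\big)^2.
\end{equation}
\end{prop}

In words, $\Gamma$ nearly preserves every vector that is nearly known to each member of some coalition holding more than one vote. There may be exponentially many such coalitions, but $\Gamma$ has at most $N^{|w|}$ degrees of freedom.

For a square integrable function $\xi:\R^d\to\R$, let $e_m(\xi)=\E[\V(\xi(X)\,|\,c_m(X))]$. This is the error made in predicting $\xi(X)$ from the discretized machine $m$ alone. Define
\begin{equation}
\label{eq:bw}
b_w(\xi)=\min\Big\{\V(\xi(X)),\ \min_{S:\,w(S)>1}\frac{\sum_{m\in S}w_me_m(\xi)}{w(S)-1}\Big\},
\end{equation}
where a minimum over an empty set is $+\infty$.

\begin{theorem}
\label{thm:oracle}
Let $g_n$ be the fractional rule with parameters $(N,w)$. For every distribution of $(X,Y)$, all machines, every $J\ge1$, every square integrable $\xi=(\xi_1,\dots,\xi_J):\R^d\to\R^J$ and every $1$-Lipschitz $F:\R^J\to\R$,
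\begin{equation}
\label{eq:oracle}
\cR(g_n)\le\Big[\|g^*-F\circ\xi\|_\mu+\Big(\sum_{j=1}^Jb_w(\xi_j)\Big)^{1/2}\Big]^2+\frac{3N^{|w|}}{\ell}.
\end{equation}
\end{theorem}

The simplest choice, $J=1$ and $\xi=g^*$, already settles when a consensual rule can inherit the performance of its good machines. Let $\overline\cR_G$ be the mean of the $G$ smallest values among $\|r_m-g^*\|_\mu^2$, $1\le m\le M$.

\begin{corollary}
\label{cor:inherit}
Let $1\le G\le M$ and $\delta>0$. With the equal votes $w_m=(1+\delta)/G$,
\[
\cR(g_n)\le\Big(1+\frac1\delta\Big)\Big(\overline\cR_G^{\,1/2}+\frac1{2N}\Big)^2+\frac{3N^{(1+\delta)M/G}}{\ell}.
\]
Now let $M$ and $G$ depend on $\ell$. There exist consensual rules satisfying $\cR(g_n)\le\overline\cR_G+o(1)$, uniformly over all distributions and machines, if and only if $M/G=o(\log\ell)$.
\end{corollary}

The main use of Theorem~\ref{thm:oracle} is for problems in which no machine is good by itself. A \emph{pattern} is a family $\cA=(A_1,\dots,A_M)$ of possibly empty sets whose union is $\{1,\dots,J\}$, for some $J\ge1$. The set $A_m$ lists the features that can be read from machine $m$. Let $\cP(\cA,L,\eps)$ be the class of all distributions and machines with the following property. We have $g^*=F\circ\xi$ for some $\xi:\R^d\to\R^J$ and some $1$-Lipschitz $F$, and there are $L$-Lipschitz maps $\phi_m:[0,1]\to\R^{A_m}$ such that
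\begin{equation}
\label{eq:model}
\E\Big[\big\|(\xi_j(X))_{j\in A_m}-\phi_m(r_m(X))\big\|^2\Big]\le\eps^2,\qquad m=1,\dots,M.
\end{equation}
The functions $\xi$, $F$ and $\phi_m$ are unknown, and the features are never observed. We write $\cP_G(L,\eps)$ for the union of these classes over all $J$ and all patterns in which each feature belongs to at least $G$ of the sets $A_m$.

A \emph{fractional cover} of $\cA$ is a vector $v\in\R_+^M$ such that $\sum_{m:\,j\in A_m}v_m\ge1$ for every $j$. The \emph{fractional covering number} $\tau(\cA)\in[1,M]$ is the smallest value of $|v|$ over all fractional covers.

\begin{theorem}
\label{thm:rate}
Let $v$ be a fractional cover of $\cA$ and let $0<\delta\le1$. Take $w=(1+\delta)v$ and $N=\lfloor\ell^{1/(|w|+2)}\rfloor$. Then, on $\cP(\cA,L,\eps)$,
\begin{equation}
\label{eq:tradeoff}
\cR(g_n)\le\frac{4|v|}{\delta}\Big(\eps^2+(1+L^2)\,\ell^{-\frac2{(1+\delta)|v|+2}}\Big).
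\end{equation}
With $\delta=1/\log\ell$, this gives
\begin{equation}
\label{eq:lograte}
\cR(g_n)\le6|v|\log\ell\,\Big(\eps^2+(1+L^2)\,\ell^{-\frac2{|v|+2}}\Big).
\end{equation}
In particular, one may take $|v|=\tau(\cA)$. With $v_m=1/G$ for all $m$, a single rule satisfies these bounds with $|v|=M/G$ on the whole of $\cP_G(L,\eps)$.
\end{theorem}

The next theorem shows that neither the exponent nor the factor $1/\delta$ can be improved. The infima are over all estimators, which may use the inputs, the responses and the machines in any way.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item For every pattern $\cA$ and all sufficiently large $\ell$,
\[
\inf_{g_n}\ \sup_{\cP(\cA,1,0)}\cR(g_n)\ge c\,\ell^{-\frac2{\tau(\cA)+2}}.
\]
In particular, the minimax risk on $\cP_G(1,0)$ is at least $c\,\ell^{-2/(M/G+2)}$ for large $\ell$.
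\item If $G\ge2$, $M=2G$ and $\ell\ge G^{4G+1}$, then for every $\eps>0$,
\[
\inf_{g_n}\ \sup_{\cP_G(1,\eps)}\cR(g_n)\ge c\min\Big\{G\eps^2,\ \ell^{-\frac2{4+1/G}}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In part 2 we have $M/G=2$. First fix $G$, and take $\delta=1/(4G)$ and $\eps^2=G^{-1}\ell^{-2/(4+1/G)}$. The right-hand side of \eqref{eq:tradeoff} is then $(8+o(1))\eps^2/\delta$, and the lower bound is $c\eps^2/(4\delta)$. So the order $1/\delta$ is optimal. Next let $G$ be the largest integer with $G^{8G+2}\le\ell$, and take $\eps^2=\ell^{-1/2}$. The lower bound becomes $cG\ell^{-1/2}$. Hence no estimator satisfies \eqref{eq:lograte} on all the classes $\cP_G(1,\eps)$ with $\log\ell$ replaced by $o(\log\ell/\log\log\ell)$.
\end{remark}

\begin{remark}
The fractional rule sees the inputs only through $\mathbf r$. All our upper bounds therefore remain true with $X$ replaced by $\mathbf r(X)$ and $g^*$ replaced by $\E[Y|\mathbf r(X)]$. In that form they control the variance-type term in Proposition~1 of \citet{Has20}.
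\end{remark}

\section{Computation of the weights and parameter estimation}
\label{sec:algo}

The function $\Psi$ is not concave in general, and we do not know how to solve \eqref{eq:program} efficiently. An approximate local optimality condition turns out to be enough. For a probability vector $\nu$ on $I$, consider the quadratic form on $\R^I$ given by
\[
Q_\nu(u)=\sum_{m=1}^Mw_m\V_\nu\big(\E_\nu[u\,|\,c_m]\big)-\V_\nu(u).
\]
Here $i$ is drawn from $\nu$, and the conditioning is on $c_m(X_i)$. For a second probability vector $\rho$, put
\[
\Phi_\rho(\nu)=-\KL(\nu\|\rho)-\sum_{m=1}^Mw_mH(\nu_m).
\]
The algorithm below alternates a reweighting step of the type introduced by \citet{Bla72} with a move along an unstable direction, as in deterministic annealing \citep{Ros98}. We use the convention $0^0=1$.

\begin{algorithm}
\label{alg}
Relabel the $\ell+1$ points uniformly at random. Set $D=2N^{|w|}$, and let $\rho$ be uniform on $I$. For $s=1,\dots,\lceil D\log(\ell+1)\rceil$, do the following.
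\begin{enumerate}
\item Set $\nu\gets\rho$.
\item Replace $\nu$ by the probability vector proportional to $\rho(i)\prod_m\nu_m(c_m(X_i))^{w_m}$.
\item Find a maximizer $u$ of $Q_\nu$ on the Euclidean unit sphere. If $Q_\nu(u)>(\ell+1)^{-2}$, replace $\nu$ by whichever of the two vectors
\[
\Big(1\pm\frac{u-\E_\nu u}{4(\ell+1)}\Big)\nu
\]
has the larger value of $\Phi_\rho$, and return to step 2.
\item Set $\nu^s=\nu$, $p_s=D^{-1}(1-D^{-1})^{s-1}$ and $\rho\gets(D\rho-\nu)/(D-1)$.
\end{enumerate}
Complete the mixture by the Dirac masses at the points $i\in I$, with proportions $(1-\sum_sp_s)\rho(i)$. Restore the labels and return the weights \eqref{eq:weights}.
\end{algorithm}

\begin{prop}
\label{prop:algo}
Suppose that $N^{|w|}\le\ell$. Algorithm~\ref{alg} visits step 2 at most $O(\ell^5\log^2\ell)$ times. Each visit requires one symmetric eigenvalue problem of size $\ell+1$ and $O(M\ell^2)$ further operations on real numbers. The resulting estimator satisfies \eqref{eq:oracle} after two changes: $\V(\xi(X))/\ell$ is added to the numerator in \eqref{eq:bw}, and the last term of \eqref{eq:oracle} is multiplied by $4\log(\ell+1)$. It also satisfies \eqref{eq:lograte} with another absolute constant in place of $6$.
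\end{prop}

We now turn to the choice of $(N,w)$. Suppose that a validation sample of $\ell$ further observations has been set aside. Let $T=\lceil36\log^3\ell\rceil$, and let $\mathcal H$ be the set of pairs $(N,w)$ such that $N\le\ell$, $|w|\le2\log\ell$ and all the numbers $Tw_m$ are integers. Let $\widehat g_n$ be the rule \eqref{eq:program}--\eqref{eq:weights} whose parameters minimize the squared validation error over $\mathcal H$.

\begin{theorem}
\label{thm:adapt}
There is an absolute constant $C$ such that, for all $\cA$, $L$, $\eps$ and all $\delta\in[1/\log\ell,1]$, the following holds on $\cP(\cA,L,\eps)$ with $\tau=\tau(\cA)$:
\[
\cR(\widehat g_n)\le\frac{C\tau}{\delta}\Big(\eps^2+(1+L^2)\,\ell^{-\frac2{(1+\delta)\tau+2}}\Big)+\frac{C\log^4\ell\,\log(M+1)}{\ell}.
\]
Suppose instead that the search is over $N\le\ell$ and equal votes such that $T|w|$ is an integer and $|w|\le2\log\ell$. Then the same bound holds on every class $\cP_G(L,\eps)$, with $\tau=M/G$ and without the last term.
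\end{theorem}

\section{Examples}
\label{sec:examples}

The following three patterns show how the fractional covering number interpolates between familiar situations.

\begin{model}
Take $J=M$, $A_m=\{m\}$ and $\xi_m=Lr_m$. Then $g^*$ is an arbitrary $L$-Lipschitz function of the predictions, as in \citet{cobra} and \citet{Has20}. Here $\tau=M$, and we recover the exponent $2/(M+2)$.
\end{model}

\begin{model}
Suppose that $g^*$ is a Lipschitz function of $s$ unknown machines, and take $A_m=\emptyset$ for the others. Here $\tau=s$, and in Theorem~\ref{thm:adapt} the useless machines enter only through $\log(M+1)$.
\end{model}

\begin{model}
\label{mod:subsets}
Take one feature for each set of $G$ machines, readable from the members of that set. The vector $v_m=1/G$ is a fractional cover. Averaging the covering constraints gives $|v|G/M\ge1$ for every cover, so $\tau=M/G$. In contrast, any selection of machines from which all features can be read has at least $M-G+1$ members.
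\end{model}

The proof of Theorem~\ref{thm:oracle} uses only the fact that each $c_m$ takes at most $N$ values. It therefore also applies when the machines are regression trees with at most $N$ leaves and $c_m(x)$ is the leaf containing $x$.

The earlier weights cannot reach the rate of Theorem~\ref{thm:rate}, even if their parameters are tuned with knowledge of the distribution.

\begin{prop}
\label{prop:earlier}
Fix $1\le G\le M$. There are constants $a_M,C_M>0$, depending only on $M$, such that the following statements hold for all sufficiently large $\ell$.
\begin{enumerate}
\item On some member of $\cP_G(1,0)$, the kernel rule \eqref{eq:kernel} has risk at least $a_M\ell^{-2/(M+2)}$. This holds for every $h$ and every $K\ge0$ with $0<K(0)<\infty$ that is a nonincreasing function of the Euclidean norm or of the supremum norm.
\item On some member of $\cP_G(1,0)$, the quorum rule \eqref{eq:quorum} has risk at least $a_M\ell^{-2/(M-G+3)}$ for every $(q,h)$. With $q=M-G+1$ and $h=\ell^{-1/(q+2)}$, its risk is at most $C_M\ell^{-2/(M-G+3)}$ on all of $\cP_G(1,0)$.
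\item If $G<M$, then on some member of $\cP_G(1,0)$ the additive rule \eqref{eq:additive} has risk at least $a_M$. This holds for every $h$ and every $K$ with $0\le K\le K(0)$ and $0<K(0)<\infty$.
\end{enumerate}
\end{prop}

\begin{table}[h!]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Weights}&\textbf{Dimension}&$M=3$, $G=2$&$M=100$, $G=50$\\
\hline\hline
Additive&inconsistent if $G<M$&$1$&$1$\\
Kernel&at least $M$&$\ell^{-2/5}$&$\ell^{-1/51}$\\
Quorum&$M-G+1$&$\ell^{-1/2}$&$\ell^{-2/53}$\\
\hline
Fractional&$M/G$&$\ell^{-4/7}\log\ell$&$\ell^{-1/2}\log\ell$\\
\hline
\end{tabular}
\caption{Orders of the worst-case risk on $\cP_G(1,0)$. The first three rows are lower bounds and the last is an upper bound.}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

The cost of combining machines nonlinearly is governed by a fractional covering number, which may be far smaller than the number of machines. Weights computed from the predictions alone attain the corresponding rate up to a logarithm. In particular, if every relevant feature is held by a fixed proportion of the machines, the guarantee does not deteriorate as the list grows.

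Some questions remain open. An almost logarithmic loss is necessary for bounds that are uniform in $M$ and $\eps$, but we do not know whether it is necessary when $\eps=0$. Our bound on the running time of Algorithm~\ref{alg} has a high degree, the algorithm must be run for each query, and we have not tested it numerically. Finally, an exhaustive search over unequal votes in Theorem~\ref{thm:adapt} takes more than polynomial time in general.

\section{Proofs}
\label{sec:proofs}

We need two lemmas. The first describes $\Psi$ along multiplicative perturbations. Put $\chi(z)=(1+z)\log(1+z)-z$, and for $i$ in the support of $\nu$ put
\[
\psi_\nu(i)=-\log\nu(i)+\sum_mw_m\log\nu_m(c_m(X_i)).
\]
Note that $\E_\nu\psi_\nu=\Psi(\nu)$.

\begin{lemma}
\label{lem:expansion}
If $\E_\nu u=0$ and $|t|\max_i|u_i|<1$, then
\[
\Psi((1+tu)\nu)=\Psi(\nu)+t\,\E_\nu[u\psi_\nu]+\sum_mw_m\E_\nu\chi\big(t\E_\nu[u|c_m]\big)-\E_\nu\chi(tu).
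\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Since $\E_\nu u=0$, expanding the logarithm of the product gives
\[
H((1+tu)\nu)=H(\nu)-t\,\E_\nu[u\log\nu]-\E_\nu\chi(tu).
\]
The image of $(1+tu)\nu$ under $c_m$ is $(1+t\E_\nu[u|c_m])\nu_m$. Apply the same identity to this image, and use the tower property in the linear term.
\end{proof}

The second lemma is a standard form of Assouad's argument. In the lower bounds, we identify the input spaces that we construct with Borel subsets of $\R^d$.

\begin{lemma}
\label{lem:assouad}
Let $X$ be uniform on a finite set $\Omega$. Suppose that $\|\xi(x)-\xi(x')\|\ge\Delta$ for distinct $x,x'\in\Omega$, where $0<\Delta\le1/2$ and $\ell\Delta^2\le|\Omega|$. Then, for every estimator, there is a $1$-Lipschitz $F$ such that $\cR(g_n)\ge e^{-4}\Delta^2/8$ when $Y$ is Bernoulli with conditional mean $F(\xi(X))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
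For $\sigma\in\{-1,1\}^\Omega$, let $g_\sigma(x)=(1+\Delta\sigma_x)/2$. This is a $1$-Lipschitz function of $\xi(x)$ on $\xi(\Omega)$, and it extends to a $1$-Lipschitz function on the whole space. Suppose that $\sigma$ and $\sigma'$ differ only at $x$. The laws $P,P'$ of the two samples satisfy
\[
\KL(P\|P')=\frac{\ell}{|\Omega|}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{4\ell\Delta^2}{|\Omega|}\le4.
\]
We use the inequality $\int\min(dP,dP')\ge\frac12e^{-\KL(P\|P')}$ \citep[Lemma~2.6]{Tsy09}. For every real $y$ we have $(y-g_\sigma(x))^2+(y-g_{\sigma'}(x))^2\ge\Delta^2/2$. Hence the two mean squared errors at $x$ sum to at least $e^{-4}\Delta^2/4$. Averaging over $\sigma$ and $x$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
The function $\Psi$ is continuous on the simplex, so the convex hull of its graph is compact. For each $\nu$, the maximum $\widehat\Psi(\nu)$ of $\sum_sp_s\Psi(\nu^s)$ over finite mixtures with mean $\nu$ is therefore attained, and $\widehat\Psi$ is concave. The uniform vector $\bar\nu$ lies in the relative interior of the simplex, so $\widehat\Psi$ has a supporting affine function there. Affine functions on the simplex are restrictions of linear ones. Thus there is $a\in\R^I$ such that
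\begin{equation}
\label{eq:support}
\Psi(\nu)\le\E_\nu a\quad\text{for all }\nu,\qquad\text{and}\qquad\widehat\Psi(\bar\nu)=\E_{\bar\nu}a.
\end{equation}
For a solution of \eqref{eq:program}, the nonpositive numbers $\Psi(\nu^s)-\E_{\nu^s}a$ have weighted mean zero. Hence they all vanish.

\emph{Optimality conditions.} Fix $\nu=\nu^s$ and a vector $u$ with $\E_\nu u=0$. Apply \eqref{eq:support} to $(1+tu)\nu$. By Lemma~\ref{lem:expansion} and $\chi(z)=z^2/2+O(z^3)$,
\[
t\,\E_\nu[u(\psi_\nu-a)]+\frac{t^2}2Q_\nu(u)+O(t^3)\le0
\]
for all small $t$ of either sign. The linear term must vanish for every such $u$, so $\psi_\nu-a$ is constant on the support of $\nu$. The constant is $\E_\nu[\psi_\nu-a]=\Psi(\nu)-\E_\nu a=0$. Since $\psi_\nu(i)\le-\log\nu(i)$, we obtain
\begin{equation}
\label{eq:first}
\nu^s(i)\le e^{-a_i},\qquad i\in I.
\end{equation}
The quadratic term must then be nonpositive. As $Q_\nu$ is unchanged when a constant is added to $u$,
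\begin{equation}
\label{eq:second}
Q_{\nu^s}(u)\le0,\qquad u\in\R^I.
\end{equation}

\emph{The trace.} By its definition, $\Gamma$ is symmetric and positive semidefinite, with nonnegative entries. Its rows sum to one by the constraint in \eqref{eq:program}. The same constraint and \eqref{eq:first} give
\[
\Gamma_{ii}\le e^{-a_i}(\ell+1)\sum_sp_s\nu^s(i)=e^{-a_i}.
\]
Let $Z=\sum_ie^{-a_i}$, and apply \eqref{eq:support} to the vector $\nu(i)=e^{-a_i}/Z$. Its entropy is $\E_\nu a+\log Z$, so
\[
\log Z\le\sum_mw_mH(\nu_m)\le|w|\log N.
\]
This proves \eqref{eq:trace}.

\emph{The approximation bound.} Write $\theta_m\circ c_m$ for the vector $(\theta_m(c_m(X_i)))_{i\in I}$. For every $\nu$, the decomposition of the variance gives
\[
\V_\nu(\E_\nu[u|c_m])\ge\V_\nu(u)-\E_\nu[(u-\theta_m\circ c_m)^2].
\]
Use this for $m\in S$, and drop the nonnegative terms of $Q_\nu(u)$ with $m\notin S$. We get
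\begin{equation}
\label{eq:component}
(w(S)-1)\V_\nu(u)\le Q_\nu(u)+\sum_{m\in S}w_m\E_\nu[(u-\theta_m\circ c_m)^2].
\end{equation}
The constraint in \eqref{eq:program} also gives
\begin{equation}
\label{eq:dirichlet}
u^\top(\Id-\Gamma)u=(\ell+1)\sum_sp_s\V_{\nu^s}(u).
\end{equation}
Take $\nu=\nu^s$ in \eqref{eq:component}, multiply by $(\ell+1)p_s$ and sum over $s$. In view of \eqref{eq:second}, this yields \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $(X_0,Y_0)$ be a test observation independent of the sample. For $i\in I$, define
\[
\widehat Y_i=\frac{\sum_{i'\ne i}\Gamma_{ii'}Y_{i'}}{\sum_{i'\ne i}\Gamma_{ii'}}\in[0,1].
\]
Then $\widehat Y_0=g_n(X_0)$. The $\ell+1$ observations are exchangeable and $\Gamma$ respects relabeling, so
\begin{equation}
\label{eq:exchange}
(\ell+1)\cR(g_n)=\E\sum_{i\in I}\big(\widehat Y_i-g^*(X_i)\big)^2.
\end{equation}
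Let $\mathbf y$, $\mathbf g$, $\mathbf f$ and $\mathbf u_j$ be the vectors of $\R^I$ with entries $Y_i$, $g^*(X_i)$, $F(\xi(X_i))$ and $\xi_j(X_i)$. We have $(\Gamma\mathbf y)_i=\Gamma_{ii}Y_i+(1-\Gamma_{ii})\widehat Y_i$, and therefore $|\widehat Y_i-(\Gamma\mathbf y)_i|\le\Gamma_{ii}$. As all these values lie in $[0,1]$, the sum in \eqref{eq:exchange} is at most $\|\Gamma\mathbf y-\mathbf g\|^2+2\tr\Gamma$.

Given the inputs, $\Gamma$ is fixed and the responses are independent with variances at most $1/4$. The eigenvalues of $\Gamma$ lie in $[0,1]$, so $\tr\Gamma^2\le\tr\Gamma$. It follows that
\begin{equation}
\label{eq:biasvar}
(\ell+1)\cR(g_n)\le\E\|(\Id-\Gamma)\mathbf g\|^2+\frac94\,\E\tr\Gamma.
\end{equation}
The same property of the eigenvalues gives
\begin{equation}
\label{eq:triangle}
\|(\Id-\Gamma)\mathbf g\|\le\|\mathbf g-\mathbf f\|+\big(\mathbf f^\top(\Id-\Gamma)\mathbf f\big)^{1/2}.
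\end{equation}
Since $\Gamma$ has nonnegative entries and $F$ is $1$-Lipschitz,
\[
\mathbf f^\top(\Id-\Gamma)\mathbf f=\frac12\sum_{i,i'}\Gamma_{ii'}(\mathbf f_i-\mathbf f_{i'})^2\le\sum_{j=1}^J\mathbf u_j^\top(\Id-\Gamma)\mathbf u_j.
\]
To bound the $j$th term, we may apply \eqref{eq:energy} with the deterministic functions $\theta_m(c)=\E[\xi_j(X)|c_m(X)=c]$. We may also bound it by $\sum_i(\xi_j(X_i)-\E\xi_j(X))^2$, because $\Id-\Gamma$ annihilates constants. Its expectation is thus at most $(\ell+1)b_w(\xi_j)$. Now apply Minkowski's inequality to \eqref{eq:triangle}, and insert the result and \eqref{eq:trace} into \eqref{eq:biasvar}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inherit}]
Apply Theorem~\ref{thm:oracle} with $J=1$, $\xi=g^*$ and $F$ the identity. Let $S$ consist of the $G$ best machines, so that $w(S)=1+\delta$. Predicting by the midpoint of each interval shows that $e_m(g^*)^{1/2}\le\|r_m-g^*\|_\mu+1/(2N)$. Minkowski's inequality for the average over $S$ gives the first claim. If $M/G=o(\log\ell)$, let $\delta=N$ tend to infinity so slowly that $N^{(1+\delta)M/G}\le\sqrt\ell$. Then $\cR(g_n)\le\overline\cR_G+o(1)$ uniformly.

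Conversely, if $M/G$ is not $o(\log\ell)$, there is $b>0$ such that $J=\lfloor M/(2G)\rfloor\ge b\log\ell$ along a subsequence. Let $X=(\vartheta_1,\dots,\vartheta_J)$ consist of independent uniform angles, and put
\[
\zeta(X)=(\cos\vartheta_j,\sin\vartheta_j)_{j\le J}\in\R^{2J}.
\]
For each $a\le2J$, let $G$ of the machines equal $(1+\zeta_a)/2$, and let the remaining machines be constant. Consider the $2J$ problems $Y=(1+\zeta_a(X))/2$. Each has $\overline\cR_G=0$, and a consensual rule uses the same weights in all of them.

By Markov's inequality,
\[
\mathbb P\Big(\sum_{j\le J}(1-\cos\vartheta_j)\le\eta J\Big)\le\Big(e\,\E e^{-(1-\cos\vartheta_1)/\eta}\Big)^J\le\ell^{-2}
\]
for a sufficiently small $\eta=\eta(b)\in(0,\sqrt2-1)$. Differences of independent uniform angles are uniform. So, with probability at least $1/2$, we have $\langle\zeta(X),\zeta(X)-\zeta(X_i)\rangle\ge\eta J$ for all $i\le\ell$.

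Write the vector of the $2J$ predictions as $(\mathbf 1+\widehat\zeta)/2$. Either $\widehat\zeta$ is a convex combination of the $\zeta(X_i)$, or all weights vanish and $\widehat\zeta=-\mathbf 1$. Since $\|\zeta(X)\|=\sqrt J$, on the above event we have $\|\zeta(X)-\widehat\zeta\|\ge\eta\sqrt J$ in both cases. The mean of the $2J$ risks is therefore at least $\eta^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Predict $(\xi_j(X))_{j\in A_m}$ by the value of $\phi_m$ at the midpoint of the interval containing $r_m(X)$. By \eqref{eq:model},
\begin{equation}
\label{eq:decode}
\sum_{j\in A_m}e_m(\xi_j)\le\Big(\eps+\frac L{2N}\Big)^2.
\end{equation}
Let $S_j=\{m:j\in A_m\}$. Then $w(S_j)\ge1+\delta$. Exchanging the two sums and using $2N\ge\ell^{1/(|w|+2)}$, we find
\begin{equation}
\label{eq:sumb}
\sum_jb_w(\xi_j)\le\frac1\delta\sum_mw_m\sum_{j\in A_m}e_m(\xi_j)\le\frac{2|w|}\delta\Big(\eps^2+L^2\ell^{-\frac2{|w|+2}}\Big).
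\end{equation}
We also have $N^{|w|}/\ell\le\ell^{-2/(|w|+2)}$, $|w|\le2|v|$ and $|v|\ge1$. Hence Theorem~\ref{thm:oracle} gives \eqref{eq:tradeoff}. The bound \eqref{eq:lograte} follows from
\[
\frac2{|v|+2}-\frac2{(1+\delta)|v|+2}\le\frac{2\delta|v|}{(|v|+2)^2}\le\frac\delta4
\]
and $4e^{1/4}<6$. Finally, $v_m=1/G$ is a fractional cover of every pattern in the definition of $\cP_G(L,\eps)$.
\end{proof}

For later use, apply \eqref{eq:decode} with $N=1$, multiply by $v_m$ and sum over $m$. For every fractional cover $v$, this gives
\begin{equation}
\label{eq:totalvar}
\sum_j\V(\xi_j(X))\le|v|\,(\eps+L/2)^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use the following encoding. A finite box of an integer lattice can be ordered so that consecutive points are at distance one. If $z$ ranges over such a box, then $\Delta z$ is a $1$-Lipschitz function of $\Delta\cdot\mathrm{rank}(z)$. This function extends to $[0,1]$ by linear interpolation and by constants at the two ends.

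\emph{Part 1.} Write $\tau=\tau(\cA)$. By linear programming duality, there are $y_j\ge0$ such that $\sum_jy_j=\tau$ and $\sum_{j\in A_m}y_j\le1$ for every $m$. Put
\[
t=\ell^{1/(\tau+2)},\qquad\Delta=\frac1{2t},\qquad\Omega=\prod_{j=1}^J\{1,\dots,\lfloor t^{y_j}\rfloor\},\qquad\xi(x)=\Delta x.
\]
The projection of $\Omega$ on the coordinates in $A_m$ is a box with at most $t$ points. Let $r_m(x)\in[0,1]$ be $\Delta$ times the rank of $(x_j)_{j\in A_m}$ in this box. Then \eqref{eq:model} holds with $L=1$ and $\eps=0$. As $\ell\to\infty$ we have $|\Omega|/t^\tau\to1$, so eventually $|\Omega|\ge t^\tau/4=\ell\Delta^2$. Lemma~\ref{lem:assouad} gives the bound. The statement about $\cP_G(1,0)$ follows by taking the pattern of Model~\ref{mod:subsets}.

\emph{Part 2.} Let $\kappa=\lceil\ell^{1/(4G+1)}\rceil$. Since $\ell^{1/(4G+1)}\ge G$, we have $\kappa\ge G$ and $\kappa^G\le e\,\ell^{G/(4G+1)}$. Let $X=(U_1,\dots,U_{G+1},V)$ be uniform on
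\[
\Omega=\{1,\dots,\kappa\}^{G+1}\times\{1,\dots,\kappa^G\},
\]
and put $\Delta=\min\{\kappa^{-G}/2,\ \eps\sqrt{G/2}\}$. The features are the $G+1$ variables $\Delta U_j$ and the $\kappa^G$ variables $\Delta\mathbf 1\{V=b\}$. Distinct points of $\Omega$ have feature vectors at distance at least $\Delta$. Moreover $\ell\Delta^2\le\kappa^{2G+1}=|\Omega|$.

For $m\le G+1$, let $r_m$ be $\Delta$ times the rank of $(U_j)_{j\ne m}$, and put the corresponding features in $A_m$. Each feature $\Delta U_j$ is then read exactly from $G$ machines. Let each of the other $G-1$ machines equal $2\Delta V\in[0,1]$. The vector of all the indicator features is a $1$-Lipschitz function of $2\Delta V$, so we put these features in the sets of those $G-1$ machines.

Each indicator feature needs one more machine. Split $\{1,\dots,\kappa^G\}$ into $G+1$ blocks of size at most $2\kappa^G/G$. For $m\le G+1$, add the indicator features of the $m$th block to $A_m$, and let the corresponding coordinates of $\phi_m$ be zero. The resulting error in \eqref{eq:model} is at most $2\Delta^2/G\le\eps^2$.

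Every feature now belongs to $G$ sets, so all the problems of Lemma~\ref{lem:assouad} lie in $\cP_G(1,\eps)$. That lemma gives the lower bound $e^{-4}\Delta^2/8$, which has the stated order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algo}]
Fix a round $s$. Throughout the round, $\nu$ is supported in the support of $\rho$ and $\Phi_\rho(\nu)\le0$. At the start, $\Phi_\rho(\rho)\ge-|w|\log N\ge-\log D$.

\emph{Step 2.} Let $\nu^+$ be the output of this step and $Z>0$ its normalizing constant. Define
\[
\Lambda(\nu')=-\KL(\nu'\|\rho)+\sum_{m:\,w_m>0}w_m\sum_{c=1}^N\nu'_m(c)\log\nu_m(c)=\log Z-\KL(\nu'\|\nu^+).
\]
We have $\Lambda(\nu)=\Phi_\rho(\nu)$. We also have $\Lambda\le\Phi_\rho$, because $\KL(\nu'_m\|\nu_m)\ge0$. Therefore
\begin{equation}
\label{eq:ascent}
\Phi_\rho(\nu)\le\log Z\le\Phi_\rho(\nu^+),\qquad\text{and}\qquad\nu^+\le\rho/Z.
\end{equation}

\emph{Step 3.} For $|z|<1$,
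\[
\frac{z^2}2\le\frac{\chi(z)+\chi(-z)}2=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\le\frac{z^2}2+\frac{z^4}4.
\]
The difference $\Phi_\rho-\Psi$ is linear, and the entries of $u-\E_\nu u$ are at most $2$ in absolute value. Put $t=1/(4(\ell+1))$. If the test in step 3 is met, Lemma~\ref{lem:expansion} shows that the mean of the two candidate values of $\Phi_\rho$ exceeds $\Phi_\rho(\nu)$ by at least
\[
\frac{t^2}2Q_\nu(u)-4t^4\ge\frac1{64(\ell+1)^4}.
\]

Thus $\Phi_\rho$ never decreases, and each round visits step 2 at most $1+64(\ell+1)^4\log D$ times. Since $D\le2\ell$, this gives the stated total. The matrix of $Q_\nu$ is formed in $O(M\ell^2)$ operations.

\emph{The mixture.} By \eqref{eq:ascent}, we always have $Z\ge1/D$, and so $\nu^s\le D\rho$. Hence step 4 produces a probability vector. By induction on $s$, the uniform vector equals $\sum_{s'\le s}p_{s'}\nu^{s'}+(1-1/D)^s\rho$ after round $s$. The final mixture therefore satisfies the constraint in \eqref{eq:program}, and its Dirac components have total proportion at most $1/(\ell+1)$.

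The constraint implies $(\ell+1)p_s\nu^s(i)\le1$. So each round contributes at most $\sum_i\nu^s(i)=1$ to the trace, and the Dirac components together contribute at most $1$. It follows that
\[
\tr\Gamma\le D\log(\ell+1)+2\le4N^{|w|}\log(\ell+1).
\]

\emph{The risk.} For every component $\nu$, every $u$ and every constant $b$, we have $Q_\nu(u)\le(\ell+1)^{-2}\sum_i(u_i-b)^2$. This is the stopping condition for the vectors $\nu^s$, and $Q_\nu=0$ for a Dirac mass. By \eqref{eq:component} and \eqref{eq:dirichlet}, inequality \eqref{eq:energy} holds with the additional term
\[
\frac{\sum_i(u_i-b)^2}{(\ell+1)(w(S)-1)}.
\]
The random relabeling ensures \eqref{eq:exchange}. Repeating the proof of Theorem~\ref{thm:oracle} with $b=\E\xi_j(X)$ gives the modified form of \eqref{eq:oracle}.

In the setting of \eqref{eq:lograte}, the first change adds at most $|v|(\eps+L/2)^2(\log\ell)/\ell$, by \eqref{eq:totalvar}. After the second change, the last term is at most $12e^{1/4}\log(\ell+1)\,\ell^{-2/(|v|+2)}$. Both are bounded by an absolute constant times the right-hand side of \eqref{eq:lograte}.
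\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
We use Theorem~7.1 of \citet{GKKW02} in the following form. If the responses and finitely many candidates indexed by $\mathcal H$ take values in $[0,1]$, then the candidate selected by squared error on an independent sample of size $\ell$ satisfies
\begin{equation}
\label{eq:holdout}
\cR(\widehat g_n)\le2\min_{\mathcal H}\cR(g_n)+C\,\frac{1+\log|\mathcal H|}\ell,
\end{equation}
with an absolute constant $C$. Here $|\mathcal H|\le\ell(M+1)^{2T\log\ell}$, which accounts for the last term of the theorem.

It remains to exhibit one good candidate. If $\tau>\log\ell$, then $\ell^{-2/(\tau+2)}\ge e^{-2}$ and the bound is trivial. So assume $\tau\le\log\ell$. Let $v$ be an optimal fractional cover, and put $\eta=\delta/3$. Draw $\lceil(1+2\eta)\tau T\rceil$ machines independently from the distribution $v/\tau$, and let $Tw_m$ be the number of times machine $m$ is drawn. Since $1/T\le\eta$,
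\[
|w|\le(1+2\eta)\tau+1/T\le(1+\delta)\tau\le2\log\ell.
\]
Hence $(N,w)\in\mathcal H$ for $N=\lfloor\ell^{1/(|w|+2)}\rfloor$.

For each feature $j$, the variable $Tw(S_j)$ is binomial with mean at least $(1+2\eta)T$. Chernoff's inequality gives
\[
\mathbb P\big(w(S_j)<1+\eta\big)\le\exp\Big(-\frac{\eta^2T}{2(1+2\eta)}\Big)\le\exp\Big(-\frac{\delta^2T}{36}\Big)\le\frac1\ell.
\]
For the features with $w(S_j)\ge1+\eta$, argue as in \eqref{eq:sumb}. For the others, use $b_w(\xi_j)\le\V(\xi_j(X))$. Averaging over the draw and applying \eqref{eq:totalvar}, we see that some outcome $w$ satisfies
\[
\sum_jb_w(\xi_j)\le\frac{2|w|}\eta\Big(\eps^2+L^2\ell^{-\frac2{|w|+2}}\Big)+\frac{\tau(\eps+L/2)^2}{\ell}.
\]
Theorem~\ref{thm:oracle} and \eqref{eq:holdout} now prove the first statement.

For the second, put $\tau=M/G$ and take equal votes with $T|w|=\lceil(1+2\eta)\tau T\rceil$. Then $w(S_j)\ge1+2\eta$ for every $j$, and the same estimates apply. The grid has $O(\ell\log^4\ell)$ elements. The last term of \eqref{eq:holdout} is therefore $O(\ell^{-2/3})$, and it is absorbed by the main term.
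\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:earlier}]
All three lower bounds come from one family of examples. Let $\kappa\ge1$ be an integer and put $t=1/(4\kappa)$. The input is distributed as follows.
\begin{itemize}
\item With probability $1/4$, it is a point $x_0$ at which all machines predict $0$.
\item With probability $1/4$, it is a point $x_1$ at which the first $G$ machines predict $1/4$ and the others predict $0$.
\item With probability $1/2$, it is a lattice point $z=(2U_m+B)_{m\le M}$, at which $r_m=1/2+tz_m$. Here $B$ is uniform on $\{0,1\}$, the $U_m$ are uniform on $\{0,\dots,\kappa-1\}$, and all are independent. We call $z$ even if $B=0$ and odd if $B=1$.
\end{itemize}
The response is Bernoulli. Its mean $g^*$ is $1/4$ at $x_0$, $1/2$ at $x_1$ and at even points, and $1/2+t$ at odd points. For $m\le G$ we have $g^*=\phi\circ r_m$, where
\[
\phi(r)=\tfrac14+\min\{r,\tfrac14\}+\mathrm{dist}\big((r-\tfrac12)_+,2t\mathbb Z\big)
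\]
is $1$-Lipschitz. So the example belongs to $\cP_G(1,0)$, with the single feature $\xi=g^*$. The conditional variance of $Y$ is at least $3/16$ everywhere.

\emph{Part 1.} Take $\kappa=\lceil\ell^{1/(M+2)}\rceil$. The expected number of observations at a lattice point is $\lambda=\ell/(4\kappa^M)$, which is of order $\ell^{2/(M+2)}$. For large $\ell$, Chernoff's inequality and a union bound show that all these counts lie in $[\lambda/2,2\lambda]$ with probability at least $1/2$. Condition on such inputs and on an odd query $z$.

Call an odd point $z'$ far if $\|z'-z\|_1\ge M$, and near otherwise. There are at most $(2M)^M$ near points. Given a far point, move each coordinate one unit toward the corresponding coordinate of $z$, and move it one unit down if the two are equal. The result is an even lattice point $z''$ with
\[
\|z''-z\|^2=\|z'-z\|^2-2\|z'-z\|_1+M\le\|z'-z\|^2
\]
and $\|z''-z\|_\infty\le\|z'-z\|_\infty$. The map $z'\mapsto z''$ is at most $2^M$-to-one. Let $\omega$ be the total weight of the observations that are not at odd points. The far points then receive total weight at most $2^{M+2}\omega$.

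If the near points receive weight at least $1/2$, the Cauchy--Schwarz inequality gives $\sum_iW_{n,i}(z)^2\ge1/(8\lambda(2M)^M)$, and the conditional variance is at least $3/16$ times this. Otherwise $\omega\ge2^{-M-4}$, and the conditional bias is at least $t\omega$ in absolute value. Both $1/\lambda$ and $t^2$ are of order $\ell^{-2/(M+2)}$, which proves the claim.

\emph{Part 2, lower bound.} Put $q_0=M-G+1$ and $\kappa=\lceil\ell^{1/(q_0+2)}\rceil$. For a query $x$, let $p(x)$ be the probability that an observation is retained by \eqref{eq:quorum}, and let $\bar g(x)$ be the mean response given that it is retained. Let $Z$ be the number of retained observations.

Given $Z\ge1$, the mean squared error at $x$ is at least $(\bar g(x)-g^*(x))^2+3/(16Z)$. Given $Z=0$, it is at least $1/16$. By Jensen's inequality, the mean squared error at $x$ is thus at least
\[
\frac1{16}\max\Big\{(\bar g(x)-g^*(x))^2,\ \frac1{1+\ell p(x)}\Big\}.
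\]
We distinguish three cases.
\begin{itemize}
\item If $q<q_0$ or $h>1/4$, the point $x_1$ is retained for the query $x_0$. Then $\bar g(x_0)-g^*(x_0)\ge1/16$.
\item If $q\ge q_0$ and $h\le t$, a lattice query $z$ retains only lattice points that share at least $q_0$ coordinates with it. Hence $\ell p(z)\le2^M\ell\kappa^{-q_0}\le2^M\ell^{2/(q_0+2)}$.
\item If $q\ge q_0$ and $t<h\le1/4$, a lattice query $z$ again retains only lattice points. For each machine, the values of the coordinate that agree with $z$ form an interval of at least two integers. In such an interval, each parity occurs at least half as often as the other. Given $B$, the machines agree independently. By discarding each agreement independently with probability $1/2$, we see that a point of the opposite parity is retained with at least $2^{-M}$ times the probability for a point of the same parity. Hence $|\bar g(z)-g^*(z)|\ge2^{-M-1}t$.
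\end{itemize}
In each case the risk is at least $a_M\ell^{-2/(q_0+2)}$.

\emph{Part 2, upper bound.} Consider any member of $\cP_G(1,0)$, and take $q=q_0$. Any $q_0$ of the sets $A_m$ together contain every feature. So, almost surely, a retained observation satisfies
\[
|g^*(X_i)-g^*(X)|^2\le\|\xi(X_i)-\xi(X)\|^2\le q_0h^2.
\]
For almost every $x$, the mean squared error at $x$ is therefore at most
\[
q_0h^2+\E\Big[\frac1{1+Z}\Big]\le q_0h^2+\frac1{\ell p(x)}.
\]
The partition generated by $\lfloor r_m/h\rfloor$, $m\le q_0$, has at most $(1+1/h)^{q_0}$ cells. All points in the cell of $x$ are retained, so $\E[1/p(X)]\le(1+1/h)^{q_0}$. The choice $h=\ell^{-1/(q_0+2)}$ gives the bound.

\emph{Part 3.} Take the query $x_0$, and let $Z_1$ be the number of observations at $x_1$. Since $G<M$, each of them has unnormalized weight at least $K(0)$. Every observation has unnormalized weight at most $MK(0)$. When $Z_1\ge1$, the conditional bias is thus at least $Z_1/(4M\ell)$. As $\E Z_1=\ell/4$, the risk is at least $\frac14(16M)^{-2}$.
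\end{proof}

\end{document}
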